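# EFFICIENT ESTIMATION WITH PARTLY OVERLAPPING, UNLINKED OBSERVATIONS ON THE MIXING DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* We consider a sample from a mixture and a sample from its mixing distribution $G$ which have some unidentified units in common. The sample sizes are Poisson, and at least a fixed fraction of each sample is unshared. With no restriction on the kernel, which may vary with the sample size, we find the Fisher information up to a constant factor. We prove local asymptotic normality for perturbations of bounded information and relative size $o((\log n)^{-16})$. We then construct efficient estimates of a real parameter when $G$ is unknown. This last step needs bounded scores, a condition on second derivatives, polynomially growing information, a sufficiently smooth $G$ and a preliminary estimate. The conditions are verified for the size of the overlap, and for a signal too weak to be estimated from independent samples.

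*AMS subject classification.* 62G05, 62G20, 62B15.

*Key words and phrases.* Mixture models, broken samples, local asymptotic normality, asymptotic efficiency, matching polynomial.

## 1. Mixture models with overlapping observations on $G$

Suppose one sample comes from the mixture $\int f(\cdot,\theta,y)\,dG(y)$ and another from $G$. For independent samples, Hasminskii and Ibragimov (1983) and Bhanja and Ghosh (1992) constructed efficient estimates of $\theta$. What happens if some of the latent values behind the first sample also occur in the second, and we are not told which? How much do the data then say about $\theta$, and can all of it be used?

The likelihood is now a sum over all ways of matching the two samples, and the answer can be very different from the independent case.

*Example* 1.1. Consider the following variant of the channel in Example 6.1 of Bhanja and Ghosh. A weak signal is received as
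$$X=\sigma_n(\theta+\epsilon)+\xi \pmod 1,\qquad \sigma_n=n^{-\gamma},\quad \gamma\ge 1/2,\quad |\theta|<1.$$
Here $\epsilon$ is standard logistic, and the channel noise $\xi$ has an unknown smooth positive density. About $n$ values of $X$ and $n$ values of $\xi$ are recorded, without time stamps. If the two records come from different instants, the information about $\theta$ stays bounded. If half of the instants are common, it is of order $\min(n^\gamma,n)$.

We prove three results, for Poisson sample sizes and an overlap bounded away from totality.

* Theorem 2.1 gives the information in every direction, up to a constant factor, for every kernel and sample size.
* Theorem 3.5 gives local asymptotic normality (LAN) for perturbations of bounded information and relative size $o((\log n)^{-16})$. It too puts no condition on the kernel. It therefore covers the case where no link can be recovered, the case where nearly all can, and everything between.
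* Theorem 4.3 gives, under assumptions (F1)–(F4), an estimate attaining the exact information bound for unknown $G$.

The question of how much information survives the loss of links goes back to DeGroot and Goel (1980). Bai and Hsing (2005) and Jiao, Wu and Xu (2025) determined when dependence can be detected for a known, fixed joint law. For laws varying with $n$, the tests in the latter paper need moment conditions on singular functions. Gong, Wu and Xu (2026) treat shuffled linear regression. Harchaoui, Liu and Pal (2020) expanded posterior means over matchings for a fixed law with a square integrable density ratio and a spectral gap. These papers have fixed sample sizes and at least one sample wholly matched, a case which is not treated here.

Likelihood estimation with ambiguous links was studied by belief propagation in Chertkov et al. (2010). Wee and Mao (2025) obtained normal limits for the log likelihood ratio of a matching planted in a random graph. We know of no earlier information formula or LAN theorem that holds uniformly over kernels.

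Let us write down the model. Let $(\mathcal X,\mu)$ and $(\mathcal Y,\nu)$ be $\sigma$-finite standard Borel spaces. A *unit* $U$ is a point $x$, a point $y$ or a pair $(x,y)$. Integrals are taken with respect to $\mu$, $\nu$ and $\mu\otimes\nu$. An *intensity* is a nonnegative integrable function $\lambda=(a(x),b(y),c(x,y))$ on units.

Let $\eta$ be a Poisson process of units with intensity $\lambda$. We observe only the configuration $\omega$ of all its $x$'s and $y$'s, with no record of the pairs. Denote the law of $\omega$ by $P_\lambda$ and its number of points by $|\omega|$. The two samples are Poisson processes $N_X,N_Y$ with intensities
$$A=a+\int c\,d\nu,\qquad B=b+\int c\,d\mu .$$

*Model* IV. Let $G$ have density $g$, let $n$ and $m$ be the expected sample sizes, and let $k=k(\theta)$ be the expected overlap. The intensity is
$$\lambda_{\theta,g}=\Big((n-k)\int f(x,\theta,y)g(y)\,d\nu,\ \ (m-k)g(y),\ \ kf(x,\theta,y)g(y)\Big).\tag{1.1}$$
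For $k=0$ this is Model III of Bhanja and Ghosh with Poisson sample sizes.

*Definition* 1.1. For $0<\delta<1$, let $\Lambda_\delta$ be the set of intensities with $a\ge\delta A$ and $b\ge\delta B$.

The intensity (1.1) lies in $\Lambda_\delta$ if $k\le(1-\delta)\min(m,n)$. Note the following.

(1) With respect to $d\omega=\sum_{i,j}\mu^i\otimes\nu^j/(i!\,j!)$, the law $P_\lambda$ has density
$$p_\lambda(\omega)=e^{-\int\lambda}Z_\lambda(\omega),\qquad Z_\lambda(\omega)=\sum\prod_U\lambda(U).$$
The sum runs over the partitions of $\omega$ into units. Also, $\int\sum_{U\subset\omega}\varphi(U,\omega-U)\,d\omega=\iint\varphi(U,\omega)\,dU\,d\omega$.

(2) Put $D_UF(\omega)=F(\omega+U)-F(\omega)$. We shall use three facts from Last and Penrose (2017, Chapters 4 and 18). The first is the Mecke formula $E\sum_{U\in\eta}\varphi(U,\eta-U)=\int\lambda(U)E\varphi(U,\eta)$. The others are the Fock space identity and the Poincaré inequality: for square integrable $F$,
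$$\operatorname{Var}F=\sum_{j\ge1}\frac1{j!}\int (ED_{U_1}\cdots D_{U_j}F)^2\prod_i\lambda(U_i),\qquad \operatorname{Var}F\le\int\lambda(U)\,E(D_UF)^2 .\tag{1.2}$$

(3) A *direction* is a function $h=(\dot a,\dot b,\dot c)$ with $\int h^2/\lambda<\infty$. Its score is
$$S_\lambda(h)=\partial_t\log p_{\lambda+th}\big|_{t=0}=E\Big[\int (h/\lambda)\,d\eta-\int h\ \Big|\ \omega\Big].$$
Put $I_\lambda(h,h')=ES_\lambda(h)S_\lambda(h')$ and $I_\lambda(h)=I_\lambda(h,h)$. Then $I_\lambda(h)\le\int h^2/\lambda$. By the Mecke formula,
$$E[FS_\lambda(h)]=\int h(U)\,ED_UF.\tag{1.3}$$

## 2. The information

For a direction $h$, put $\dot A=\dot a+\int\dot c\,d\nu$ and $\dot B=\dot b+\int\dot c\,d\mu$. Define
$$\|h\|_\lambda^2=\int\frac{\dot A^2}{A}+\int\frac{\dot B^2}{B}+\iint\frac{\dot c^{\,2}}{AB+c}.\tag{2.1}$$
The first two terms are the informations in the two samples taken separately. The third is the contribution of the lost links.

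**Theorem 2.1.** *For every $\lambda\in\Lambda_\delta$ and every direction $h$,*
$$\tfrac14\|h\|_\lambda^2\le I_\lambda(h)\le 4\delta^{-2}\|h\|_\lambda^2 .$$

*Proof.* For square integrable $F(\omega)$, put $F_1(x)=ED_xF$, $F_2(y)=ED_yF$ and $F_{12}(x,y)=ED_xD_yF$. Adding a pair has the same effect on $\omega$ as adding its two points. Hence $ED_{(x,y)}F=F_1+F_2+F_{12}$.

Keep the first term of the series in (1.2) and part of the second. This gives $\operatorname{Var}F\ge v_1+v_2+v_3+v_4$, where
$$v_1=\int aF_1^2,\quad v_2=\int bF_2^2,\quad v_3=\iint c(F_1+F_2+F_{12})^2,\quad v_4=\iint abF_{12}^2 .$$
Since $\iint cF_{12}^2\le3\{v_3+(v_1+v_2)/\delta\}$, we obtain
$$\int AF_1^2+\int BF_2^2+\iint(AB+c)F_{12}^2\le4\delta^{-2}\operatorname{Var}F .$$
By (1.3), $E[FS_\lambda(h)]=\int\dot AF_1+\int\dot BF_2+\iint\dot cF_{12}$. The Cauchy–Schwarz inequality, with $F=S_\lambda(h)$, gives the upper bound.

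Taking $F=\int\varphi\,dN_X$ or $F=\int\varphi\,dN_Y$ in (1.3) shows that
$$I_\lambda(h)\ge\max\Big(\int\dot A^2/A,\ \int\dot B^2/B\Big).\tag{2.2}$$
For bounded $\psi$, let $T_\psi=\iint\psi\,d(N_X-A\mu)\,d(N_Y-B\nu)$. For this statistic $F_1=F_2=0$ and $F_{12}=\psi$. Its second differences are $\psi(x_U,y_V)+\psi(x_V,y_U)$, where a term is zero if a coordinate is missing. Its third differences vanish. Hence
$$ET_\psi=\iint\psi c,\qquad \operatorname{Var}T_\psi\le2\iint\psi^2(AB+c),\qquad E[T_\psi S_\lambda(h)]=\iint\psi\dot c.\tag{2.3}$$
Optimizing over $\psi$ shows that the last term of (2.1) is at most $2I_\lambda(h)$. Together with (2.2), this gives the lower bound. ∎

Observe that

(4) If $\lambda\in\Lambda_\delta$ and $\lambda/2\le\lambda'\le2\lambda$, then $\lambda'\in\Lambda_{\delta/4}$, and the norms at $\lambda$ and $\lambda'$ agree within a factor 2. For two such intensities $\lambda',\lambda''$, integration along the segment joining them gives
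$$\Big(\int(\sqrt{p_{\lambda'}}-\sqrt{p_{\lambda''}})^2\Big)^{1/2}\le\tfrac12\int_0^1 I_{\lambda'+t(\lambda''-\lambda')}(\lambda''-\lambda')^{1/2}dt\le 8\delta^{-1}\|\lambda''-\lambda'\|_\lambda .$$

In Model IV, put $\rho=f/\int fg\,d\nu$ and $R_n=\iint\min(\rho,n)fg$.

**Corollary 2.2.** *Let $f$ and $g$ be known and free of $\theta$. Let $n\le m\le Cn$ and $k=\theta n$, where $\theta\in[\delta,1-\delta]$ and $\delta<1/2$. The minimax mean squared error for $\theta$ is of order $1/R_n$, with constants depending only on $\delta$ and $C$.*

*Proof.* Here $A$ and $B$ are free of $\theta$. Take $\psi=\min(\rho,n)$. By (2.3), $T_\psi/(nR_n)$ is unbiased with variance $O(1/R_n)$.

By Theorem 2.1, the information is of order $\iint fg\,n^2\rho/(nm+k\rho)\asymp R_n$. Also $R_n\ge3/4$, since $\rho\min(\rho,1)\ge\rho-1/4$. The van Trees inequality (Gill and Levit, 1995) gives the lower bound. ∎

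For a fixed law, $R_n\to\infty$ exactly when the $\chi^2$-information is infinite. This is the condition that appears in the detection problem of Bai and Hsing.

## 3. Local asymptotic normality

Fix $\lambda\in\Lambda_\delta$ and a sufficiently large $N\ge\int\lambda$. Put $L=\log N$ and $r=L^{-2}$. In this section and in the Appendix, $C$ denotes constants depending only on $\delta$.

The argument runs as follows. Adding independent units to the data decreases a Kullback–Leibler divergence, at a rate which controls the variance of the log likelihood ratio. That rate cannot be large, because the divergence is nearly a polynomial of low degree in the amount added.

The first fact is a Poisson form of de Bruijn's identity (Stam, 1959). The second draws on Heilmann and Lieb (1972), on the path tree of Godsil (1981), and on the polynomial approximation of log partition functions in Barvinok (2016). Here the edge weights have no upper bound, and this needs separate treatment.

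Regard $\omega$ as a complete bipartite graph with edge weights $w=c/(ab)$. Call an edge *heavy* if $w>8\delta^{-2}$, and *light* otherwise. A *cluster* is a connected component of the graph of heavy edges.

*Definition* 3.1. A configuration is *good* if it has at most $C_0N$ points, every cluster has at most $C_0L$ points, and the light edges at each point have total weight at most $C_0L$. Otherwise it is *bad*.

Subsets of good configurations are good. The next two lemmas are proved in the Appendix.

**Lemma 3.1.** *For a suitable $C_0=C_0(\delta)$, we have $P_{\lambda'}(\omega\text{ is bad})\le N^{-20}$ whenever $\lambda'\le2\lambda$.*

**Lemma 3.2.** *Let $\omega$ be good.*

(a) *If $\lambda'$ is complex and $|\lambda'-\lambda|\le4r\lambda$, then $Z_{\lambda'}(\omega)\ne0$. Let $\ell_{\lambda'}(\omega)$ be the holomorphic branch of $\log\{Z_{\lambda'}(\omega)/Z_\lambda(\omega)\}$ vanishing at $\lambda$. For every point $v\in\omega$,*
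$$|\ell_{\lambda'}(\omega)-\ell_{\lambda'}(\omega-v)|\le C.$$
*In particular, $|\ell_{\lambda'}(\omega)|\le CN$.*

(b) *If $\lambda'$ is also real, the function $\sigma\mapsto\ell_{\lambda'}(\sigma)$ on subsets of $\omega$ is within $N^{-12}$ of a polynomial of degree at most $CL^3$ in the indicators $\sigma_v=1\{v\in\sigma\}$.*

We also note the following.

(5) Let $\lambda/2\le\lambda'\le2\lambda$. By observation (1), $|\log(p_{\lambda'}/p_\lambda)|\le C(N+|\omega|)$. Its derivatives of order $j=1,2,3$, in directions bounded by $\lambda$, are at most $C(N+|\omega|)^j$. By Lemma 3.1 and the Cauchy–Schwarz inequality,
$$E_{\lambda'}[(N+|\omega|)^j;\ \omega\text{ bad}]\le CN^{j-10}\qquad(j\le6).$$

(6) Markov's inequality states that a polynomial $P$ of degree $d$ on $[-r,r]$ satisfies $\sup|P'|\le d^2r^{-1}\sup|P|$. By duality it also holds for polynomials with values in $L_2$.

**Lemma 3.3.** *Let $|h|\le\lambda$ and $\|h\|_\lambda^2\le J$, where $J\ge1$. Under $P_\lambda$, the variable $\log(p_\lambda/p_{\lambda+rh})$ has mean in $[0,CL^4J]$ and variance at most $CL^{12}J$.*

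*Proof.* For $s,s',t\in[-r,r]$, put
$$\lambda_{s,t}=(1+t)\lambda+sh,\qquad F=\log(p_{\lambda_{s,t}}/p_{\lambda_{s',t}}).$$
Let $K$ and $V$ be the mean and variance of $F$ under $\lambda_{s,t}$. Let $\bar K$ and $\bar V$ be their suprema over $(s,s',t)$. Observation (5) shows that these are finite, and it justifies the differentiations below.

*Step* 1. We have $K=0$ when $s=s'$, and $\partial_sK=\operatorname{Cov}(F,S_{\lambda_{s,t}}(h))$. Theorem 2.1 and observation (4) give
$$\bar K\le Cr(J\bar V)^{1/2}.\tag{3.1}$$

*Step* 2. By (1.3), $\partial_tK=\int\lambda\,ED_UF-E\,\partial_t\log p_{\lambda_{s',t}}$. By observation (1),
$$E\,\partial_t\log p_{\lambda_{s',t}}=\int e^{F(\omega)}\sum_{U\subset\omega}\lambda(U)\,p_{\lambda_{s',t}}(\omega-U)\,d\omega-\int\lambda=\int\lambda\,E(e^{D_UF}-1).$$
Therefore
$$-\partial_tK=\int\lambda\,E(e^{D_UF}-1-D_UF).\tag{3.2}$$
The integrand is nonnegative. If $\omega+U$ is good, Lemma 3.2(a) gives $|D_UF|\le C$, and then $e^{D_UF}-1-D_UF\ge(D_UF)^2/C$. By the Mecke formula and observation (5),
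$$\int\lambda\,E[(D_UF)^2;\ \omega+U\text{ bad}]\le CE[(N+|\omega|)^3;\ \omega\text{ bad}]\le CN^{-7}.\tag{3.3}$$
The Poincaré inequality now yields
$$V\le C(|\partial_tK|+1).\tag{3.4}$$

*Step* 3. Fix $s$ and $s'$. Take a Poisson process of intensity $2\lambda$, with configuration $\omega^+$. Retain each unit independently with probability $\lambda_{s,t}(U)/\{2\lambda(U)\}$. The retained configuration $\sigma$ has law $P_{\lambda_{s,t}}$, and the retention probabilities are affine in $t$.

Suppose $\omega^+$ is good. By Lemma 3.2(a), $F(\sigma)$ is holomorphic in $|t|<3r$ and bounded there by $CN$. On $[-r,r]$ it is therefore within $N^{-12}$ of a polynomial in $t$ of degree $d\le CL$.

Interpolate $F(\sigma)$ in $t$ at $d+1$ Chebyshev nodes, whose Lebesgue constant is $O(\log d)$. Apply Lemma 3.2(b) at each node. This shows that $F(\sigma)$ is within $N^{-10}$ of a polynomial of degree at most $CL^3$ in $t$ and the indicators $\sigma_v$ jointly.

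A monomial of degree $j$ in the indicators involves at most $j$ units. Its conditional expectation is thus a polynomial of degree at most $j$ in $t$. Now integrate over good $\omega^+$, and use observation (5) for bad $\omega^+$. We find that $t\mapsto K$ is within $CN^{-9}$ of a polynomial of degree at most $CL^3$ on $[-r,r]$.

Moreover $|\partial_t^2K|\le CN^3$. Compare $\partial_tK$ with a difference quotient of step $N^{-4}$, and apply Markov's inequality to the polynomial. This gives
$$|\partial_tK|\le CL^8(\bar K+1).\tag{3.5}$$

Relations (3.1), (3.4) and (3.5) imply $\bar V\le CL^6(J\bar V)^{1/2}+CL^8$. Hence $\bar V\le CL^{12}J$ and $\bar K\le CL^4J$. Take $s=t=0$ and $s'=r$. ∎

**Lemma 3.4.** *Let $|h_i|\le\varepsilon\lambda$ and $\|h_i\|_\lambda\le M$ for $i=1,2$, where $M\ge1$ and $\varepsilon\le L^{-3}$. Put $\lambda'=\lambda+h_2$. Each of the following has $L_2(P_\lambda)$-norm at most $CL^{16}\varepsilon M^2$:*

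(a) $\log(p_{\lambda'}/p_\lambda)-S_\lambda(h_2)+\frac12I_\lambda(h_2)$;

(b) $S_{\lambda'}(h_1)-S_\lambda(h_1)+I_\lambda(h_1,h_2)$;

(c) $I_{\lambda'}(h_1,h_j)-I_\lambda(h_1,h_j)$, *for $j=1,2$.*

*Proof.* Let $u(z)=\log(p_{\lambda+z_1h_1+z_2h_2}/p_\lambda)$ on the square $|z_i|\le r/(2\varepsilon)$. By Lemma 3.3,
$$|Eu(z)|\le CL^4M^2/\varepsilon^2,\qquad \operatorname{sd}u(z)\le CL^6M/\varepsilon .$$
For good $\omega$, let $P(z)$ be the Taylor polynomial of $u$ of degree $CL$. For bad $\omega$, put $P=0$. Lemma 3.2(a), Cauchy's estimates and observation (5) show that derivatives of $u-P$ of order $j\le3$ have $L_2$-norm at most $C\varepsilon^j$.

Apply Markov's inequality to $P$ and to $P-EP$. Each differentiation costs a factor $CL^4\varepsilon$. Thus, throughout the square,
$$\operatorname{sd}(\partial_i\partial_ju)\le CL^{14}\varepsilon M,\qquad \|\partial_i\partial_j\partial_lu\|_{L_2}\le CL^{16}\varepsilon M^2.\tag{3.6}$$
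Since $E\partial_i\partial_ju(0)=-I_\lambda(h_i,h_j)$, Taylor's formula gives (a) and (b).

For (c), let $E_t$ denote expectation under $\lambda+th_2$, where $0\le t\le1$. By observation (4), the same argument gives (3.6) with this base point. Now
$$\frac d{dt}I_{\lambda+th_2}(h_1,h_j)=-E_t\,\partial_1\partial_j\partial_2u-\operatorname{Cov}_t(\partial_1\partial_ju,\ \partial_2u),$$
with the derivatives evaluated at $(0,t)$. Theorem 2.1 gives $\operatorname{sd}_t(\partial_2u)\le CM$. Integration in $t$ proves (c). ∎

**Theorem 3.5.** *Let $\lambda_n\in\Lambda_\delta$ be intensities on arbitrary spaces, with $\int\lambda_n\le N_n\to\infty$. Suppose*
$$\|h_n\|_{\lambda_n}=O(1),\qquad \sup|h_n/\lambda_n|=o\big((\log N_n)^{-16}\big).$$
*Put $S_n=S_{\lambda_n}(h_n)$ and $I_n=I_{\lambda_n}(h_n)$. Then, under $P_{\lambda_n}$,*
$$\log\frac{p_{\lambda_n+h_n}}{p_{\lambda_n}}=S_n-\tfrac12I_n+o_P(1),\qquad Ee^{itS_n}-e^{-t^2I_n/2}\to0\quad(t\in\mathbb R).$$
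*The same holds with $\lambda_n+h_n$ replaced by any $\lambda_n'$ such that $\lambda_n/2\le\lambda'_n\le2\lambda_n$ and $\|\lambda_n'-\lambda_n-h_n\|_{\lambda_n}\to0$.*

*Proof.* Lemma 3.4(a) gives the expansion for $zh_n$, for each real $z$. Apply it also with base point $\lambda_n+zh_n$ and perturbation $-zh_n$. The log likelihood ratio is then tight under both laws, so the laws are mutually contiguous.

Take a subsequence along which $I_n\to I$ and $S_n$ converges in law to some $S$. Le Cam's first lemma gives $E\exp(zS-z^2I/2)=1$ for all real $z$. Hence $S$ is $\mathcal N(0,I)$. The last assertion follows from observation (4). ∎

## 4. Efficient estimates with $G$ unknown

We return to Model IV, with $n$ and $m$ known, $\theta$ in an open interval $\Theta$, and $g$ in a class $\mathcal G$. The spaces, $f$, $k$ and $\mathcal G$ may depend on $n$. Write $\partial$ for $\partial/\partial\theta$. We use (1.1) to define $\lambda_{\theta,v}$ for signed $v$ as well. Constants may now depend on the bounds in the following assumptions, which are to hold uniformly on $\Theta\times\mathcal G$.

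(F1) We have $m\asymp n$ and $k\le(1-\delta)\min(m,n)$. Both $f$ and $k$ are twice continuously differentiable in $\theta$, with $|\partial^jf|\le Cf$ and $|\partial^jk|\le Ck$ for $j=1,2$.

(F2) For a known sequence $J=J_n$, we have $\|\partial\lambda_{\theta,g}\|^2\asymp J$ and $\|\partial^2\lambda_{\theta,g}\|=o(J)$, the norms being taken at $\lambda_{\theta,g}$.

(F3) There are a partition of $\mathcal Y$ into $q_n$ cells, numbers $\pi_n=o(1/q_n)$, and a rule turning cell counts into a density $\hat g$, with the following property. If the counts are independent Poisson variables with means $\pi_nmG(\text{cell})$, then $\sup|\hat g/g-1|\le\varepsilon_n$ with probability tending to one. Here, for some $\kappa>0$,
$$1\le n\varepsilon_n^2\le n^{-2\kappa}J^{1/2}.$$

Given $\omega$, we draw the counts as independent Poisson variables with means $\pi_nN_Y(\text{cell})$, and form $\hat g$ from them. The last assumption corresponds to (E1) of Bhanja and Ghosh.

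(F4) There is an estimate $U_n$, based on $\omega$ and the counts, such that $J^{1/2}(U_n-\theta)=O_P(1)$.

Note that $n^{4\kappa}\le J\le Cn$. We apply Section 3 with $N$ a constant multiple of $n$.

Unlinked samples cannot simply be split into independent parts. The next lemma takes the place of splitting. Similar uses of added noise occur in adaptive data analysis (Russo and Zou, 2016).

**Lemma 4.1.** *The joint law of $\omega$ and the counts is within $o(1)$ in total variation of the law under which the counts are as in* (F3) *and independent of $\omega$.*

*Proof.* The Kullback–Leibler divergence of Poisson$(\alpha)$ from Poisson$(\beta)$ is at most $(\alpha-\beta)^2/\beta$. Take expectations and sum over cells. The divergence between the two joint laws is then at most $\pi_nq_n$, which tends to zero. ∎

Fix $\lambda=\lambda_{\theta,g}$. Let $H$ be $L_2^0(G)$ with inner product $\langle\phi,\phi'\rangle=m\int\phi\phi'g$. Put
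$$h_0=J^{-1/2}\partial\lambda_{\theta,g},\qquad e_\phi=\lambda_{\theta,g\phi}\quad(\phi\in H).$$
Define $\Gamma h\in H$ by $I_\lambda(h,e_\phi)=\langle\Gamma h,\phi\rangle$, and put $\mathcal C\phi=\Gamma e_\phi$. Observe that

(7) By (2.2) and observation (3), the self-adjoint operator $\mathcal C$ has spectrum in $[1,1+n/m]$. Hence $I_\lambda(h_0-e_\phi)$ is minimized at $\phi^*=\mathcal C^{-1}\Gamma h_0$, and $\|\phi^*\|_H=O(1)$.

(8) Put $h^*=h_0-e_{\phi^*}$. The efficient information is
$$I^{IV}(\theta,g):=\inf_{\phi\in H}I_\lambda(\partial\lambda_{\theta,g}-e_\phi)=J\,I_\lambda(h^*).$$
It is of order $J$. Indeed, (2.2) gives $\|\phi^*\|_H^2\le I_\lambda(h^*)$, and so $I_\lambda(h^*)\le I_\lambda(h_0)\le CI_\lambda(h^*)$.

Let $\phi^\flat$ be $\phi^*$ clipped at $\pm n^\kappa J^{-1/2}$ and then centred. Put $h^\flat=h_0-e_{\phi^\flat}$. The next lemma removes the need for any assumption on the least favourable direction.

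**Lemma 4.2.** *Under* (F1)–(F3), *$\|\phi^\flat-\phi^*\|_H\to0$ uniformly. This remains true if $g$ is replaced by any density $\hat g$ with $\sup|\hat g/g-1|\le\varepsilon_n$.*

*Proof.* Let $|h|\le\varepsilon\lambda$. By (1.3), $I_\lambda(h,e_\phi)=\int e_\phi\beta$, where $\beta(U)=ED_US_\lambda(h)$. Thus $\Gamma h$ is the centred version of
$$m^{-1}\Big\{(n-k)\int\beta(x)f\,d\mu+(m-k)\beta(y)+k\int\beta(x,y)f\,d\mu\Big\}.$$
This map of $\beta$ is bounded for the supremum norms, and also from $L_2(\lambda)$ to $H$.

If $\omega+U$ is good, Lemma 3.2(a) and Cauchy's estimate give $|D_US_\lambda(h)|\le CL^2\varepsilon$. As in (3.3), the remaining part of $\beta$ has $L_2(\lambda)$-norm at most $C\varepsilon N^{-3}$. Hence $\Gamma h$ is within $C\varepsilon N^{-3}$ in $H$ of a centred function bounded by $CL^2\varepsilon$.

Now $|h_0|\le CJ^{-1/2}\lambda$ and $|e_\phi|\le\lambda\sup|\phi|$. By induction, for each fixed $j$, the function $\mathcal C^j\Gamma h_0$ is within $o(1)$ in $H$ of one bounded by $C_jL^{2j+2}J^{-1/2}$.

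Approximate $1/x$ by a polynomial, uniformly on a fixed interval $[1,C]$ containing the spectrum. Since $\|\Gamma h_0\|_H=O(1)$, the distance from $\phi^*$ to the functions bounded by $n^\kappa J^{-1/2}$ tends to zero. Clipping attains this distance, and centring does not increase it.

Replacing $g$ by $\hat g$ changes $h_0$ by $O(J^{-1/2}n^{1/2}\varepsilon_n)=o(1)$ in norm, so the same proof applies. ∎

Round $U_n$ to the nearest point $\tilde\theta$ of $\Theta\cap J^{-1/2}\mathbb Z$. Put $\hat\lambda=\lambda_{\tilde\theta,\hat g}$. Let $\hat h_0$, $\hat h$ and $\hat\psi$ denote $h_0$, $h^\flat$ and $\Gamma h^\flat$ computed at $(\tilde\theta,\hat g)$. Define
$$T_n=\tilde\theta+\frac{S_{\hat\lambda}(\hat h)-\int\hat\psi\,dN_Y}{J^{1/2}I_{\hat\lambda}(\hat h)},\tag{4.1}$$
with $T_n=\tilde\theta$ if this is undefined. The term in $\hat\psi$ uses the direct observations to remove the bias caused by clipping, in the spirit of relation (6.8) of Bhanja and Ghosh.

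*Definition* 4.1. A *local alternative* to $(\theta_n,g_n)$ is a sequence $(\theta_n+t_nJ^{-1/2},\,g_n(1+\phi_n))$ with
$$t_n=O(1),\qquad \int\phi_ng_n=0,\qquad n\int\phi_n^2g_n=O(1),\qquad \sup|\phi_n|=O(n^{-\kappa}).$$
The perturbed density need not lie in $\mathcal G$. An estimate is *regular* if its error, multiplied by $I^{IV}(\theta_n,g_n)^{1/2}$, has the same limit law under all local alternatives.

**Theorem 4.3.** *Assume* (F1)–(F4). *Let $\theta_n$ stay in a compact subset of $\Theta$, and let $g_n\in\mathcal G$. Under $(\theta_n,g_n)$,*
$$I^{IV}(\theta_n,g_n)^{1/2}(T_n-\theta_n)\Rightarrow\mathcal N(0,1).$$
*The estimate $T_n$ is regular. The limit law of any regular estimate is the convolution of $\mathcal N(0,1)$ with a probability law.*

*Proof.* Drop the suffix $n$, and put $\lambda=\lambda_{\theta,g}$ and $M=n^{1/2}\varepsilon_n$. By Lemma 4.1 we may treat $\hat g$ as nonrandom, with $\sup|\hat g/g-1|\le\varepsilon_n$. By (F4), $\tilde\theta$ takes one of a bounded number of values, outside an event of arbitrarily small probability. We may therefore treat it too as nonrandom, with $\tilde\theta-\theta=O(J^{-1/2})$.

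*Step* 1. We have $|\hat\lambda-\lambda|\le C(\varepsilon_n+J^{-1/2})\lambda$. So the norms and informations at $\lambda$ and $\hat\lambda$ are all equivalent. By (F1), (F2) and the bound $I_\lambda(h)\le\int h^2/\lambda$,
$$\|\hat h_0-h_0\|\to0,\qquad \|\lambda_{\tilde\theta,v}-\lambda_{\theta,v}\|^2\le CJ^{-1}n\int v^2/g.\tag{4.2}$$
For the same reasons,
$$\lambda-\hat\lambda=J^{1/2}(\theta-\tilde\theta)\hat h_0+\lambda_{\tilde\theta,g-\hat g}+o(1)\quad\text{in norm}.\tag{4.3}$$
In particular $\|\lambda-\hat\lambda\|\le CM$.

Let $h$ be either $\hat h$ or $h^\flat$. Apply Lemma 3.4 with $h_1=Mh$, $h_2=\hat\lambda-\lambda$ and $\varepsilon=Cn^\kappa MJ^{-1/2}$. By (F3), $L^{16}\varepsilon M\le CL^{16}n^{-\kappa}\to0$. Hence
$$S_{\hat\lambda}(h)=S_\lambda(h)+I_{\hat\lambda}(h,\lambda-\hat\lambda)+o_P(1),\qquad I_{\hat\lambda}(h)=I_\lambda(h)+o(1).\tag{4.4}$$

*Step* 2. By (4.2), $h^\flat$ is within $o(1)$ of a competitor in the minimization of observation (7) at $\hat\lambda$. Lemma 4.2 and (4.4) give
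$$I_\lambda(\hat h)=I_{\hat\lambda}(\hat h)+o(1)\le I_{\hat\lambda}(h^\flat)+o(1)=I_\lambda(h^*)+o(1).$$
Likewise, $\hat h$ is within $o(1)$ of a competitor at $\lambda$. By Pythagoras' theorem,
$$I_\lambda(\hat h-h^*)\to0,\qquad I_{\hat\lambda}(\hat h)=I_\lambda(h^*)+o(1).\tag{4.5}$$

*Step* 3. Since $\Gamma h^\flat=\mathcal C(\phi^*-\phi^\flat)$, Lemma 4.2 gives $m\int\hat\psi^2\hat g\to0$. It follows that $I_{\hat\lambda}(\hat h,\hat h_0)=I_{\hat\lambda}(\hat h)+o(1)$. It also follows that
$$\int\hat\psi\,dN_Y=m\int\hat\psi\,(g-\hat g)+o_P(1)=I_{\hat\lambda}(\hat h,\lambda_{\tilde\theta,g-\hat g})+o_P(1).$$
Substitute these relations and (4.3)–(4.5) in (4.1). We obtain
$$J^{1/2}(T_n-\theta)=S_\lambda(h^*)/I_\lambda(h^*)+o_P(1).\tag{4.6}$$
Now $S_\lambda(h^*)=S_\lambda(h^\flat)+o_P(1)$ and $|h^\flat|\le Cn^{-\kappa}\lambda$. Theorem 3.5 gives the normal limit.

*Step* 4. By (F1) and (F2), the intensity of a local alternative is $\lambda+t_nh_0+e_{\phi_n}+o(1)$ in norm. Theorem 3.5 applies to it. Applied to linear combinations of directions, the theorem also gives joint asymptotic normality of its log likelihood ratio and $S_\lambda(h^*)$.

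We have $I_\lambda(h^*,t_nh_0+e_{\phi_n})=t_nI_\lambda(h^*)$. Relation (4.6) and Le Cam's third lemma therefore give regularity.

Finally, the family $(\theta+tJ^{-1/2},\,g(1-t\phi^\flat))$ consists of local alternatives, and is LAN in $t$ with information $I_\lambda(h^*)+o(1)$. Hájek's convolution theorem (see Le Cam and Yang, 2000) gives the last assertion. ∎

*Remark* 4.1. Assumption (F3) is a smoothness condition. Let $\mathcal Y$ be the circle. Let $\mathcal G$ be a Hölder ball of order $s$, with densities bounded below by a positive constant. Take $q_n\asymp n^{1/(2s+2)}$ equal arcs and $\pi_n=1/(q_nL)$.

On each block of $\lceil s\rceil$ consecutive arcs, let $\hat g$ be the polynomial of degree less than $\lceil s\rceil$ whose integrals over those arcs are the relative frequencies. The approximation error is $O(q_n^{-s})$. Poisson tail bounds give a uniform random error $O(q_nL\,n^{-1/2})$ with probability tending to one. So we may take $n\varepsilon_n^2\asymp n^{1/(s+1)}L^2$. Thus (F3) holds if $J\ge n^\beta$ for some $\beta>2/(s+1)$.

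*Remark* 4.2. For this class $\mathcal G$, with $n\le m\le Cn$, we verify the other assumptions in two cases. Both use the following bound.

Suppose $0\le\psi\le C\min(\rho,n)$ and $\iint\psi fg\asymp J$. Suppose also that $\hat A$ is a function of the counts with $|\hat A-A|\le C\varepsilon_nA$. Let $\hat T$ be $T_\psi$ with $A,B$ replaced by $\hat A,m\hat g$. By Lemma 4.1, $\hat T-T_\psi=O_P(n^{3/2}\varepsilon_n+n^2\varepsilon_n^2)$. By (2.3) and (F3),
$$\hat T=k\iint\psi fg+O_P(nJ^{1/2}).\tag{4.7}$$

*Case* I (*the overlap*). Let $k=\theta n$ with $\delta<\theta<1-\delta$. Let $f$ be any known kernel free of $\theta$, with $R_n\ge n^\beta$ for some $\beta>2/(s+1)$. Let $J$ and $\psi$ be $R_n$ and $\min(\rho,n)$ computed for uniform $G$.

Assumption (F1) is clear. Assumption (F2) follows as in Corollary 2.2, since $\partial^2\lambda=0$. For (F4), take $\hat A=n\int f\hat g\,d\nu$. The statistic $W=m^{-1}\iint\psi f\,d\mu\,dN_Y$ has mean $\iint\psi fg$ and variance $O(J)$. By (4.7), $U_n=\hat T/(nW)$ satisfies (F4).

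For example, the fixed kernel $f\propto|x-y|^{-\alpha}$ on the circle, with $1/2<\alpha<1$, has $J\asymp n^{2-1/\alpha}$.

*Case* II (*Example* 1.1). Let $k$ be known, with $\delta n\le k\le(1-\delta)n$. Put $J=\min(n^\gamma,n)$, and suppose $s>2/\min(\gamma,1)-1$. The logistic density gives (F1).

Since $g$ is Lipschitz and $\int\partial^jf\,d\nu=0$, we have $|\partial^jA|\le Cn\sigma_n$ for $j=1,2$. For both derivatives, the first term of (2.1) is thus $O(n\sigma_n^2)=O(1)$ and the second is zero. The third is at most $C\iint f\min(f,n)=O(J)$. For the first derivative, the strip $2\sigma_n\le x-y\le3\sigma_n$ alone contributes order $J$. This proves (F2).

Let $\psi$ be $J$ times the indicator of that strip, and let $\hat A=n\hat g$. By (4.7),
$$\hat T/(kJ)=P(2\le\theta+\epsilon\le3)+O_P(J^{-1/2}).$$
The probability on the right has positive derivative on $[-1,1]$. Inverting it gives (F4).

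*Remark* 4.3. Complete overlap is excluded, and the constants grow as $\delta\to0$. The exponent 16 has not been optimized. For $k=0$ and a fixed kernel, Bhanja and Ghosh need no smoothness of $G$, so Theorem 4.3 does not contain their theorem. The score in (4.1) is a posterior mean over matchings, and we make no claim about the cost of computing it.

## Appendix

*Proof of Lemma* 3.1. By thinning, it is enough to take $\lambda'=2\lambda$. The bound on $|\omega|$ is a Poisson tail bound. Since $\lambda\in\Lambda_\delta$,
$$\int w(x,y)B(y)\,d\nu\le\delta^{-2},\qquad\int w(x,y)A(x)\,d\mu\le\delta^{-2}.\tag{A.1}$$
Add a given unit $U$ to the process. Apart from an edge inside $U$, the light weight at a point of $U$ is a Poisson sum. Its mean is at most $2\delta^{-2}$, and its terms are at most $8\delta^{-2}$. It therefore has an exponential tail, with constants depending only on $\delta$.

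Call two units adjacent if a heavy edge joins a point of one to a point of the other. By (A.1), the units adjacent to any given unit have total intensity at most $4\delta^{-2}/(8\delta^{-2})=1/2$. Explore the component of $U$ one unit at a time. It is dominated by a branching process with Poisson$(1/2)$ offspring. So it has more than $j$ units with probability at most $P(\text{Poisson}(j/2)\ge j)\le e^{-j/6}$.

By the Mecke formula, the expected number of units violating either requirement is less than $N^{-21}$ when $C_0$ is large. ∎

*Proof of Lemma* 3.2. Put $w'=c'/(a'b')$. For $\sigma\subset\omega$, let
$$Q_s(\sigma)=\sum_{\text{matchings of }\sigma}s^{\#\{\text{unmatched points}\}}\prod_e w'_e .$$
Then $Z_{\lambda'}(\sigma)=Q_1(\sigma)\prod_{v\in\sigma}\lambda'(v)$. Sorting the matchings by the partner of $v$ gives
$$Q_s(\sigma)=sQ_s(\sigma-v)+\sum_uw'_{uv}Q_s(\sigma-v-u).\tag{A.2}$$

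The *path tree* of $(\sigma,v)$ has as nodes the self-avoiding paths in $\sigma$ starting at $v$. Each path is joined to its one-step extensions. Let $T'$ be the symmetric matrix with entry $\sqrt{w'_e}$ on the tree edge that adds $e$. Let $T$ be the same matrix for $w$.

Suppose that $s+iT'$ is invertible for every $(\sigma,v)$. The Schur complement formula at the root, relation (A.2) and induction on $|\sigma|$ then show that $Q_s(\sigma)\ne0$ and
$$Q_s(\sigma-v)/Q_s(\sigma)=[(s+iT')^{-1}]_{vv}.\tag{A.3}$$

We need two properties of the tree. First, write $T=T_h+T_l$ for the heavy and light parts. The parent-to-child part of $T_l$ has rows with disjoint supports, so
$$\|T_l\|\le2(C_0L)^{1/2}.\tag{A.4}$$
Second, call the components of the heavy part of the tree *blocks*. The end points of the paths in a block lie in one cluster of $\omega$. By self-avoidance, a block has depth at most $C_0L$.

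(a) Let $|\lambda'-\lambda|\le8r\lambda$. Then $\sqrt{w'_e}=\sqrt{w_e}\,e^{\zeta_e}$ with $|\zeta_e|\le Cr$. Put $\chi=0$ at the top node of each block. Along heavy edges, put $\chi(\text{child})=\zeta_e-\chi(\text{parent})$. Then $|\chi|\le CLr$.

Let $\mathcal E$ be the diagonal matrix with entries $e^{-\chi}$. The heavy part of $\mathcal ET'\mathcal E$ is exactly $T_h$. Its light entries differ from those of $T$ by relative amounts $O(Lr)$. By the argument for (A.4),
$$\mathcal E(1+iT')\mathcal E=1+iT+\Delta,\qquad\|\Delta\|\le CL^{3/2}r\le\tfrac12 .$$
This matrix has positive definite Hermitian part. It is therefore invertible, and the diagonal entries of its inverse have positive real part. Since $\chi=0$ at the root, (A.3) shows that $Q_1(\sigma)/Q_1(\sigma-v)$ has positive real part.

Consequently $\ell_{\lambda'}(\sigma)-\ell_{\lambda'}(\sigma-v)$ is holomorphic, vanishes at $\lambda$, and has imaginary part bounded by $\pi$. The Borel–Carathéodory inequality, on complex lines through $\lambda$, bounds it by $C$ when $|\lambda'-\lambda|\le4r\lambda$.

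(b) Now $T'$ is real and symmetric, so (A.3) holds for all $s\ge1$. We have $\partial_sQ_s(\sigma)=\sum_{v\in\sigma}Q_s(\sigma-v)$, and $Q_s(\sigma)/s^{|\sigma|}\to1$ as $s\to\infty$. Hence
$$\log Q_1(\sigma)=\sum_{v\in\omega}\sigma_v\int_1^\infty\Big(\frac1s-[(s+iT')^{-1}]_{vv}\Big)\,ds.\tag{A.5}$$
We may take $T'$ on the path tree of $(\omega,v)$, multiplying each entry for an edge $uu'$ by $\sigma_u\sigma_{u'}$. This leaves the component of the root unchanged.

Choose $D=CL$ with $\|T'_l\|^2\le D$, and put $R=(s+D+iT_h')^{-1}$. Then $\|R\|\le(s+D)^{-1}$, however large the heavy weights are. Also $\|D-iT'_l\|\le(D^2+D)^{1/2}\le D+\frac12$. Therefore
$$(s+iT')^{-1}=\sum_{j\ge0}\{R(D-iT'_l)\}^jR .$$
For $j\ge1$, the norm of the $j$th term has integral over $s\ge1$ at most $\{(D+\frac12)/(D+1)\}^j$. Dropping the terms with $j>CL^2$ thus changes (A.5) by at most $N^{-12}$.

The matrix $R$ is block diagonal, and each block depends only on the indicators of one cluster. Each entry of $R$ is thus a polynomial of degree at most $C_0L$ in the indicators. Each entry of $T'_l$ has degree at most two. The truncated form of (A.5), of which we take the real part, is consequently a polynomial of degree at most $CL^3$.

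Adding $\sum_v\sigma_v\log\lambda'(v)$ gives an approximation to $\log Z_{\lambda'}(\sigma)$. Subtract the corresponding approximation for $\lambda$, enlarging $C$ so that the two errors total at most $N^{-12}$. This proves (b). ∎

## References

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields*, **131**, 528–552.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*, Springer, Cham.

Bhanja, J. and Ghosh, J. K. (1992). Efficient estimation with many nuisance parameters (Part III). *Sankhyā* A, **54**, 297–308.

Chertkov, M., Kroc, L., Krzakala, F., Vergassola, M. and Zdeborová, L. (2010). Inference in particle tracking experiments by passing messages between images. *Proc. Natl. Acad. Sci. USA*, **107**, 7663–7668.

DeGroot, M. H. and Goel, P. K. (1980). Estimation of the correlation coefficient from a broken random sample. *Ann. Statist.*, **8**, 264–278.

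Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Godsil, C. D. (1981). Matchings and walks in graphs. *J. Graph Theory*, **5**, 285–297.

Gong, S., Wu, Y. and Xu, J. (2026). The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186.

Harchaoui, Z., Liu, L. and Pal, S. (2020). Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.

Hasminskii, R. Z. and Ibragimov, I. A. (1983). On asymptotic efficiency in the presence of an infinite dimensional nuisance parameter. *Lecture Notes in Math.*, **1021**, 195–229, Springer, New York.

Heilmann, O. J. and Lieb, E. H. (1972). Theory of monomer-dimer systems. *Comm. Math. Phys.*, **25**, 190–232.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

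Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*, Cambridge University Press.

Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics: Some Basic Concepts*, 2nd edition, Springer, New York.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proc. AISTATS*, 1232–1240.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, **2**, 101–112.

Wee, T. L. H. and Mao, C. (2025). Cluster expansion of the log-likelihood ratio: Optimal detection of planted matchings. Preprint.
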